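# Neural Collapse with Faster-Decaying Features: Backtracking Takes Polylogarithmic Time in the Regularization for Cross-Entropy but Not for Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of gradient steps needed to reach neural collapse (NC) depends on the regularization level $\lambda$, for balanced classes in the unconstrained feature model. For the cross-entropy loss, suppose that $\lambda$ is small, that the features are penalized more than the classifier, and that the classifier dominates the features at initialization. We prove that gradient descent with backtracking, using suitable long trial steps, finds an $\varepsilon$-accurate NC solution in $\mathrm{polylog}(1/\lambda)\log(1/\varepsilon)$ iterations. The initial point need not be near NC, and the bound is polynomial in the number of samples and in the conditioning of the problem and the initial point. The result extends to the last two layers of a feature-regularized network on a frozen backbone whose Gram matrix is sufficiently large.

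The mean squared error behaves differently. Start from zero features and a Gaussian classifier of suitable scale $\Theta(\sqrt{\log(1/\lambda)})$. The same dyadic line search then needs $O(\log^3(1/\lambda)+\log(1/\lambda)\log(1/\varepsilon))$ iterations for cross-entropy and $\Omega(1/\lambda)$ iterations for the mean squared error.

## 1. Introduction

Papyan, Han and Donoho [14] found that the last layer of a well-trained classification network has a rigid geometry, which they called *neural collapse* (NC). The features of each class merge, the class means form a regular simplex, and the classifier aligns with that simplex. In the standard model of this phenomenon, a regularizer selects the NC geometry. Regularization parameters are small in practice, so the dependence of the training time on them is a central part of the question of how fast NC emerges.

**Rates of NC under the unconstrained feature model.** Consider $K\ge2$ classes with $n$ samples each, put $N=nK$, and let $y_1,\dots,y_N$ be the one-hot labels. We study

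$$
\min_{W\in\mathbb R^{d\times K},\,V\in\mathbb R^{d\times N}}\ F:=\frac1N\sum_{i=1}^N\mathcal L(W^Th_i,y_i)+\frac{\lambda_W}2\|W\|^2+\frac{\lambda_H}2\|H\|^2,\qquad H=[h_1,\dots,h_N]=V\Phi, \tag{1}
$$

where $\Phi$ is a fixed positive definite matrix. The regularization level is $\lambda=\sqrt{\lambda_W\lambda_H}$.

The case $\Phi=I$ is the unconstrained feature model [12, 20]. A general $\Phi$ describes a linear feature layer and a classifier trained on a frozen backbone. Indeed, if the backbone outputs form a matrix $\Phi_0$ of rank $N$, its polar decomposition reduces gradient descent on those two layers to gradient descent on (1) with $\Phi=(\Phi_0^T\Phi_0)^{1/2}$.

The unconstrained feature model has NC minimizers and a benign landscape for a wide family of losses [19, 20]. Less is known about its dynamics.

- Wang, Liu, Yaras, Balzano and Qu [16] obtained local linear convergence from an error bound, for the mean squared error (MSE) and for two-class cross-entropy (CE). Their constants depend on $\lambda$ in an unspecified way.
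- Without regularization, Ji et al. [8] showed that the CE gradient flow approaches KKT points of a margin problem. Garrod, Keating and Thrampoulidis [6] proved that it reaches NC from Hadamard initializations when $K$ is a power of two.
- For deeper models with the squared loss, Chen, Jiang and Wang [2] proved error bounds for linear networks. Jacot et al. [7] proved approximate variability collapse for nonlinear networks, with an iteration bound that grows at least like $1/\lambda$.

**Convergence analysis under backtracking.** Fix $c\in(0,1/2]$. Given trial steps $\bar\eta_k$, gradient descent with backtracking [1] sets $x_{k+1}=x_k-\eta_k\nabla F(x_k)$, where $\eta_k$ is the first of $\bar\eta_k,\bar\eta_k/2,\bar\eta_k/4,\dots$ that satisfies

$$
F(x_{k+1})\le F(x_k)-c\,\eta_k\|\nabla F(x_k)\|^2. \tag{2}
$$

The experiments in [16] contain a suggestive contrast. With backtracking, the authors saw linear convergence for both losses whatever the regularization. With a constant step on a shallow network, they found the rate sensitive to it. This raises a quantitative question: does backtracking remove the factor $1/\lambda$ from the time to collapse?

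Convex problems offer some evidence. Backtracking [15] and steps inversely proportional to the loss [13] speed up separable classification, because the curvature shrinks with the loss; see [10] for such steps in homogeneous networks. Large constant steps give about $\lambda^{-1/2}$ iterations for regularized logistic regression [17]. Problem (1) has an additional difficulty. Its low-rank saddle points can hold a trajectory for a long time, and a local error bound gives no control of that time.

**Contributions of this work.** Our main result, Theorem 4, is a global iteration bound for the CE loss that is polylogarithmic in $1/\lambda$. It holds for every $K$ and every $d\ge K-1$, and the algorithm injects no noise. It assumes small $\lambda$, features that decay faster than the classifier, a classifier-dominant initial point, and suitably scaled trial steps. A local version, Theorem 3, holds for every ratio $\lambda_W/\lambda_H$. Theorem 1 gives a lower bound of order $1/\lambda$ for the MSE from large generic initial classifiers. Hence two losses with equally benign landscapes can have exponentially different running times under the same algorithm.

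The global proof follows a determinant in a frame that moves with the softmax residual. All nonzero singular values of the optimal logit matrix are equal. Together with convexity of the loss, this forces the determinant to grow on average while the iterate is far from optimal. The determinant is bounded, so this cannot continue for long.

The potential is a non-diagonal relative of the Kullback–Leibler potential in [6], and the moving frame is in the spirit of the adiabatic theorem [9]. The initial phase uses the known conservation of imbalance between linear layers [4, 11, 18].

## 2. Main Results

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The optimal value and optimal set are $F^*$ and $\mathcal X$. Let $Y=[y_1,\dots,y_N]$ and

$$
P=I-\tfrac1K\mathbf 1\mathbf 1^T,\qquad O=\tfrac1{\sqrt n}PY,\qquad a=\sqrt{\lambda_W/\lambda_H},\qquad \beta=\log(1/\lambda).
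$$

Note that $OO^T=P$. Let $\theta_-$ and $\theta_+$ be the smallest and largest eigenvalues of $\Theta=\Phi^2$, and put

$$
\Lambda_0=N+a+1/a+\theta_++1/\theta_-+1/c.
$$

An exponent $O(1)$ is an absolute constant. We call $x$ *$\varepsilon$-optimal* if $F(x)-F^*\le\varepsilon\lambda$ and $\operatorname{dist}^2(x,\mathcal X)\le\varepsilon$. Throughout, $\varepsilon\in(0,1/2]$. All proofs are in the Appendix.

### 2.1. Mean Squared Error Loss

Following [16], we include a free bias for this loss. Thus $x=(W,V,b)$, and the data term of (1) is $\frac1{2N}\|W^TH+b\mathbf 1^T-Y\|^2$.

**Theorem 1.** *Let $\bar W\in\mathbb R^{d\times K}$ have rank $K$, and suppose that no eigenvalue of $N^{-1}\bar W^T\bar W\otimes\Theta$ is an integer power of two. There is $c_0>0$, depending only on $\bar W,\Phi,N,a,c$, with the following property. Let $\lambda\le c_0$, and let $R\ge1/c_0$ and $\bar\eta\le c_0/\lambda$ be powers of two. Then backtracking from $(R\bar W,0,0)$ with constant trial step $\bar\eta$ satisfies*

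$$
\operatorname{dist}(x_k,\mathcal X)\ge c_0R\qquad\text{for all }k\le c_0R^2/\lambda.
$$

When $d\ge K$, the hypotheses on $\bar W$ hold almost surely for a Gaussian matrix. The line search may try steps of order $1/\lambda$ at every iteration, and the proof shows that it rejects them throughout this period.

### 2.2. Cross-Entropy Loss

Now let $\mathcal L(u,y)=\log\sum_je^{u_j}-\langle u,y\rangle$, with no bias, and let $x=(W,V)$. In this subsection we assume $d\ge K-1$ and $\lambda\le1/(2K\sqrt n)$, and we set

$$
z=\sqrt n\,\log\Big(\frac1{\sqrt n\lambda}-K+1\Big).
$$

We first need an error bound whose dependence on $\lambda$ is explicit. The description of $\mathcal X$ below agrees with [16, Proposition 3].

**Proposition 2.** *We have $\mathcal X=\{(W,V):W^TW=(z/a)P,\ V\Phi=aWO\}$ and $\lambda\le F^*\le N^{O(1)}\lambda\beta$. There is an absolute constant $p_0$ such that, whenever $F(x)-F^*\le N^{-p_0}\lambda\beta$,*

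$$
\lambda\operatorname{dist}^2(x,\mathcal X)\le\Lambda_0^{O(1)}(F(x)-F^*),\qquad \lambda(F(x)-F^*)\le\Lambda_0^{O(1)}\|\nabla F(x)\|^2.
$$

**Theorem 3.** *Suppose that $F(x_0)-F^*\le N^{-p_0}\lambda\beta$ and that all trial steps are at least $\alpha/\lambda$, where $\alpha>0$. Then $x_k$ is $\varepsilon$-optimal for all $k\ge\Lambda_0^{O(1)}(\beta+1/\alpha)\log(\beta/\varepsilon)$.*

The global result needs two assumptions, in which $p$ is a sufficiently large absolute constant.

**Assumption A (the features decay faster).** We have $\delta:=\lambda_H\theta_--\lambda_W>0$ and $a^2(1/\theta_--1/\theta_+)\le N^{-p}$.

**Assumption B (the classifier dominates initially).** The $(K-1)$-th largest eigenvalue $\sigma^2$ of $W_0PW_0^T-V_0V_0^T$ is positive.

We collect the conditioning parameters in

$$
\Lambda=\Lambda_0+\lambda/\delta+\max\{\|W_0\|/\sigma,\ \|V_0\|,\ 1/\sigma\}.
$$

For fixed $a$, $\Phi$ and $x_0$, this quantity does not depend on $\lambda$.

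**Theorem 4.** *There is an absolute constant $p$ such that the following holds under Assumptions A and B when $\lambda\le\Lambda^{-p}$.*

*(i) Suppose that $M:=\sigma^2/\beta\ge\Lambda^p$. Use the constant trial step $\alpha/\lambda$, where $0<\alpha\le M^{-p}$. Then $x_k$ is $\varepsilon$-optimal for all*

$$
k\ge M^p\,(\beta+1/\alpha)\,\big(\beta^2+\log(1/\varepsilon)\big).
$$

*(ii) For any $\sigma>0$, put $M:=\Lambda+\sigma+\beta$. Use the trial steps $\alpha/F(x_k)$, where $0<\alpha\le M^{-p}$. Then $x_k$ is $\varepsilon$-optimal for all*

$$
k\ge M^p\alpha^{-1}\log(1/\varepsilon).
$$

We make three remarks.

First, for $\Phi=I$, Assumption A says exactly that $\lambda_H>\lambda_W$. For $\Theta=\theta I$, which multiplies the learning rate of the features by $\theta$, it says that $\theta\lambda_H>\lambda_W$. For a general backbone it holds once $\theta_-\ge N^pa^2$. This covers every fixed ratio $\lambda_W/\lambda_H$ for a sufficiently wide frozen layer of i.i.d. neurons with a positive definite limiting kernel, since $\theta_-$ then grows linearly with the width.

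Second, Assumption B holds whenever $V_0=0$ and $W_0P$ has rank $K-1$. It also holds almost surely for independent Gaussian $W_0,V_0$ of any variances when $d\ge N+K-1$, as one sees by restricting to the kernel of $V_0^T$.

Third, long steps are necessary. The iteration satisfies $W_{k+1}\mathbf 1=(1-\eta_k\lambda_W)W_k\mathbf 1$, whereas $W\mathbf 1=0$ on $\mathcal X$. If all steps are at most $\bar\eta\le1/(2\lambda_W)$, then

$$
\operatorname{dist}(x_k,\mathcal X)\ge e^{-2k\bar\eta\lambda_W}\|W_0\mathbf 1\|/\sqrt K. \tag{3}
$$

Thus steps bounded independently of $\lambda$ cost at least order $1/\lambda$ iterations per digit of accuracy whenever $W_0\mathbf 1\ne0$.

## 3. Comparison of the Two Losses

Theorems 1 and 4(i) apply to the same algorithm and the same initial point.

**Corollary 5.** *Fix $K$, $n$, $d\ge K$, $c$, and a pair $(a,\Phi)$ satisfying Assumption A. For almost every $\bar W$ there are constants $C_1,\alpha_1>0$ such that the following holds as $\lambda\to0$. Choose powers of two $R$ and $\bar\eta$ with*

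$$
C_1\beta\le R^2\le4C_1\beta,\qquad \alpha_1/2\le\lambda\bar\eta\le\alpha_1.
$$

*Run backtracking with trial step $\bar\eta$ from $W_0=R\bar W$, with all other variables zero. The number of iterations needed to reach an $\varepsilon$-optimal point is*

$$
O\big(\log^3(1/\lambda)+\log(1/\lambda)\log(1/\varepsilon)\big)\ \text{ for CE},\qquad \Omega\big(\lambda^{-1}\log(1/\lambda)\big)\ \text{ for MSE}.
$$

Indeed, $\Lambda$ stays bounded as $\lambda\to0$. Choose $C_1$ so that $M\ge\Lambda^p$, and then choose $\alpha_1$ small enough for both theorems.

This gives a quantitative form to the observation in [16]. For CE, the rate of backtracking is independent of the regularization up to logarithms. For MSE, no such statement holds in general. The experiments on the unconstrained feature model in [16] use $\lambda_W=n\lambda_H$, which is covered by Theorems 1 and 3 but not by Theorem 4. We report no new experiments, and we have not optimized the exponent $p$.

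## 4. Conclusions

When the features decay faster than the classifier and the classifier dominates initially, backtracking with suitable trial steps finds NC under the CE loss in time polylogarithmic in $1/\lambda$. Under the MSE, the same method can need order $1/\lambda$ iterations or more. Two cases are not covered by our global bound: $\Phi=I$ with $\lambda_H\le\lambda_W$, and a backbone that is trained together with the last two layers.

## Appendix

### A. Proof of Theorem 1

In this section, constants $C$ depend only on $\bar W,\Phi,N,a,c$. Substitute $x=Ry$ and divide the objective by $R^4$. Writing $(W,V,b)$ for the blocks of $y$, we obtain

$$
\tilde F(y)=\tfrac12\|r(y)\|^2+\mu q(y),\qquad r(y)=N^{-1/2}\big(W^TV\Phi+R^{-1}b\mathbf 1^T-R^{-2}Y\big),
$$

where $\mu=\lambda/R^2$ and $q$ is a fixed nonnegative quadratic form. The points $y_k$ are the backtracking iterates for $\tilde F$ from $y_0=(\bar W,0,0)$, with all steps multiplied by $R^2$. These steps, again denoted by $\eta_k$, are powers of two and are at most $c_0/\mu$. Put $g_k=\nabla\tilde F(y_k)$.

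The map $\mathcal J(W,V,b)=N^{-1/2}\bar W^TV\Phi$ is surjective. Let $S=\mathcal J^T\mathcal J$, let $\Pi$ project onto its range, and let $s_-,s_+$ be its extreme nonzero eigenvalues. By hypothesis, the nonzero eigenvalues have distance at least some $\nu>0$ from the powers of two. Therefore

$$
\|(I-\eta S)\Pi v\|\ge\nu\eta\|\Pi v\|\qquad\text{for all }v\text{ and all }\eta\in2^{\mathbb Z}. \tag{4}
$$

Put $\omega_*=\nu/(\nu+16s_+)$. We choose a small radius $\rho\le\|\bar W\|/2$, and then $c_0$ small in terms of $\rho$. Within distance $2\rho$ of $y_0$,

$$
\|\nabla^2\tilde F-S\|_2\le C\rho,\qquad \|r\|/C-C\mu\le\|\nabla\tilde F\|\le C(\|r\|+\mu).
$$

Also $\tilde F(y_k)\le\tilde F(y_0)\le Cc_0^2$. Steps 1 and 2 below apply as long as the iterates so far lie within $\rho$ of $y_0$. In particular, $\|g_k\|\le Cc_0$.

**Step 1: displacements.** Let $k_0$ be the first index with $\|r(y_k)\|^2\le\mu$. Before $k_0$ we have $\|g_k\|\ge\tilde F(y_k)^{1/2}/C$, so (2) gives

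$$
\|y_{k+1}-y_k\|\le C\big(\tilde F(y_k)^{1/2}-\tilde F(y_{k+1})^{1/2}\big).
$$

These steps have total length at most $Cc_0$. From $k_0$ on, $\tilde F\le C\mu$. By (2) and Cauchy–Schwarz, any set of later steps has total length at most $(C\mu\sum\eta_k)^{1/2}$. In particular, every accepted step has length at most $C\sqrt{c_0}\le\rho$.

**Step 2: the step sizes are bounded by $C$.** This is immediate if the trial step is at most $1/(s_+\omega_*^2)$, so suppose it is larger. We show by induction that $\omega_k:=\|\Pi g_k\|/\|g_k\|\ge\omega_*$. Initially $\|r(y_0)\|=R^{-2}$ and

$$
\|g_0-\mathcal J^Tr(y_0)\|\le C(R^{-1}+\lambda)R^{-2},
$$

so $\omega_0$ is close to one.

Suppose $\omega_k\ge\omega_*$. For small $\rho$, the curvature in the direction $g_k$ lies between $s_-\omega_k^2/2$ and $2s_+\omega_k^2$ throughout the ball of radius $2\rho$. The accepted segment lies in this ball by Step 1. So does every segment with step at most $1/(2s_+\omega_k^2)$, because $\|g_k\|\le Cc_0$, and every such step passes (2). Consequently

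$$
\frac1{4s_+\omega_k^2}\le\eta_k\le\frac4{s_-\omega_*^2}.
$$

We have $\|g_{k+1}-(I-\eta_kS)g_k\|\le C\rho\eta_k\|g_k\|$. For small $\rho$, this and (4) give

$$
\|\Pi g_{k+1}\|\ge\tfrac12\nu\eta_k\omega_k\|g_k\|\ge\frac{\nu}{8s_+}\|g_k\|,\qquad \|(I-\Pi)g_{k+1}\|\le2\|g_k\|.
$$

Hence $g_{k+1}\ne0$ and $\omega_{k+1}\ge\omega_*$.

**Step 3: conclusion.** By induction, $\|y_m-y_0\|\le Cc_0+(C\mu m)^{1/2}\le\rho$ for all $m\le c_0/\mu$. In the original variables, $\|W_m\|\ge R\|\bar W\|/2$. Comparison with a fixed exact fit gives $F^*\le C\lambda$, so $\|W\|\le C$ on $\mathcal X$. The theorem follows. ∎

### B. Elementary Bounds for the CE Loss

From now on, $u\lesssim v$ means that $u$ is at most $v$ times an absolute power of a *base* specified in each argument. These powers never depend on $p$, which is chosen last. In this section the base is $\Lambda_0$.

Let $Z=W^TH$, let $f(Z)$ be the average CE loss, and put $G=-\nabla f(Z)$ and $g=\nabla F(x)$. A subscript $k$ denotes evaluation at $x_k$. We have $PG=G$ and

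$$
\nabla_WF=\lambda_WW-HG^T,\qquad\nabla_VF=(\lambda_HH-WG)\Phi,\qquad\tfrac12\langle g,x\rangle=F-f-\langle G,Z\rangle. \tag{5}
$$

**Lemma 6.**

*(a) $\min\{f,1\}/(2N)\le\|G\|\le2\sqrt n\,\langle G,O\rangle\le2f$.*

*(b) $\|\nabla^2f\|_2\le2f$, and $f(Z')\le e^{2\|Z'-Z\|}f(Z)$.*

*(c) If $2Nf\le1$, then $\langle G,Z\rangle\ge\frac f2\log\frac1{2Nf}$.*

*(d) If $\|x_k\|\le\rho$ with $\rho\ge1$, then $\eta_k\gtrsim\min\{\bar\eta_k,\ 1/(\rho^2(f_k+\lambda))\}$.*

*Proof.* Let $\ell_i$ be the loss of sample $i$, and let $m_i=1-e^{-\ell_i}$ be its total softmax probability on the wrong classes. Then $\min\{\ell_i,1\}/2\le m_i\le\ell_i$. Column $i$ of $NG$ has entry $m_i$ at the correct class and has $\ell_1$-norm $2m_i$. This proves (a).

The Hessian of the $i$-th loss is positive semidefinite with trace at most $2m_i$. Also $\|\nabla\log f\|\le2$ by (a). This proves (b).

For (c), each difference between a correct logit and a wrong logit is at least $-\log(e^{\ell_i}-1)\ge\log\frac1{2Nf}$. The quantity $\langle G,Z\rangle$ is a weighted sum of these differences, with total weight $N^{-1}\sum m_i\ge f/2$.

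For (d), the logits change by at most $2$ within distance $1/(\Lambda_0\rho)$ of $x_k$. By (a) and (b), $\|\nabla^2F\|_2\lesssim\rho^2(f_k+\lambda)$ on that ball, and $\|g_k\|\lesssim\rho(f_k+\lambda)$. Thus every step below a threshold $\gtrsim1/(\rho^2(f_k+\lambda))$ stays in the ball and passes (2). ∎

### C. Proof of Proposition 2

The change of variables $(W,V)\mapsto(\sqrt a\,W,V\Phi/\sqrt a)$ preserves objective values and changes distances and gradient norms by factors $\Lambda_0^{O(1)}$. We may therefore assume $\Phi=I$ and $\lambda_W=\lambda_H=\lambda$. The base is now $N$. Our assumption on $\lambda$ gives $\beta\ge1$, $1\le z\le\sqrt n\beta$, and $z\gtrsim\beta$.

**The optimal set.** At $Z^*=zO$, every wrong class has probability $\sqrt n\lambda$, so $-\nabla f(Z^*)=\lambda O$. Let $\mathcal D(Z)=f(Z)-f(Z^*)+\lambda\langle O,Z-Z^*\rangle$. Expanding the squares shows that

$$
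F=f(Z^*)+\lambda(K-1)z+\mathcal D(Z)+\tfrac\lambda2\|x-\hat x\|^2,\qquad\hat x=(WP,WO). \tag{6}
$$

The function $\mathcal D$ depends only on $PZ$. Put $\zeta=\|PZ-Z^*\|$. If $\zeta\le1$, all softmax probabilities are at least $e^{-2}\sqrt n\lambda$. For a probability vector $\pi$, we have $\operatorname{diag}(\pi)-\pi\pi^T\succeq(\min_j\pi_j)P$. Hence $\mathcal D\gtrsim\lambda\zeta^2$ for $\zeta\le1$, and convexity gives

$$
\mathcal D\gtrsim\lambda\min\{\zeta^2,\zeta\}\quad\text{everywhere}.
$$

The description of $\mathcal X$ now follows from (6), as does

$$
F^*=f(Z^*)+\lambda(K-1)z. \tag{7}
$$

Since $f(Z^*)\lesssim\lambda$, the bounds on $F^*$ follow.

**The first inequality.** Suppose $F-F^*\le\lambda\beta$. Then $\|x\|^2\lesssim\beta$ and $\zeta\lesssim\beta$, so $\mathcal D\gtrsim\lambda\zeta^2/\beta$. Moreover,

$$
PW^TWP-zP=(PZ-Z^*)O^T-PW^T(H-WO)O^T.
$$

Replace each of the $K-1$ singular values $s$ of $WP$ on $\mathbf 1^\perp$ by $\sqrt z$. Since $|s-\sqrt z|\le|s^2-z|/\sqrt z$, we obtain

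$$
\operatorname{dist}(x,\mathcal X)\lesssim\|x-\hat x\|+\zeta/\sqrt\beta.
$$

By (6), $\lambda\operatorname{dist}^2(x,\mathcal X)\lesssim F-F^*$.

**The second inequality.** Put $\Delta=\operatorname{dist}(x,\mathcal X)$ and $\gamma=\|G\|_2$. By the first inequality, we can choose $p_0$ so that the hypothesis implies $\Delta\le\sqrt z/2$. Then $\|Wu\|\ge\sqrt z/2\ge\Delta$ for every unit vector $u\perp\mathbf 1$.

Bound $f$ below by its tangent at $Z$ and evaluate at a nearest minimizer. This gives

$$
F-F^*\le\|g\|\Delta+\tfrac12(\gamma-\lambda)_+\Delta^2.
$$

Let $u,v$ be leading unit singular vectors of $G$. Then $u\perp\mathbf 1$, and (5) gives

$$
\lambda(\nabla_WF)u+\gamma(\nabla_HF)v=(\lambda^2-\gamma^2)Wu.
$$

Thus $(\gamma-\lambda)_+\Delta\le\|g\|$, so $F-F^*\le\frac32\|g\|\Delta$. Combining this with the first inequality yields $\lambda(F-F^*)\lesssim\|g\|^2$. ∎

### D. Proof of Theorem 3

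Let the columns of $J\in\mathbb R^{K\times(K-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. By (5),

$$
[W_{k+1}J\ \ V_{k+1}]=[W_kJ\ \ V_k](I+\eta_k\mathcal A_k),\qquad \mathcal A_k=\begin{bmatrix}-\lambda_WI&J^TG_k\Phi\\ \Phi G_k^TJ&-\lambda_H\Theta\end{bmatrix}. \tag{8}
$$

Put $t_k=\eta_k\|\mathcal A_k\|_2$. In the next lemma the base is $M$.

**Lemma 7.** *Let $M\ge\Lambda_0$ and $F_0\le M\lambda\beta$, and suppose $\bar\eta_k\ge\alpha_-/\lambda$ for all $k$. Then*

$$
\|x_k\|^2\lesssim\beta,\qquad\sum_k\eta_k\|g_k\|^2\lesssim\lambda\beta. \tag{9}
$$

*The indices can be divided into* flat *and* steep *ones as follows.*

*(a) At a flat index, $f_k\lesssim\lambda$, $\|\mathcal A_k\|_2\lesssim\lambda$, and $\lambda\eta_k\gtrsim1/(\beta+1/\alpha_-)$.*

*(b) The number of steep indices is $\lesssim\beta+1/\alpha_-$. Each satisfies $t_k\lesssim\eta_k\|g_k\|/\sqrt\beta$, and $\sum_{\rm steep}t_k\le1/100$.*

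*Proof.* The bounds (9) follow from $F_k\le F_0$ and (2). We claim that

$$
f_k\lesssim\lambda+\|g_k\|/\sqrt\beta. \tag{10}
$$

If $2NM\lambda\beta\le\sqrt\lambda$, Lemma 6(c) and (5) give

$$
\beta f_k/4\le\langle G_k,Z_k\rangle\lesssim\lambda\beta+\sqrt\beta\|g_k\|.
$$

Otherwise $e^{\beta/2}<2NM\beta$, so $\beta\lesssim1$ and $f_k\le F_0\lesssim\lambda$. This proves (10).

Call $k$ steep if $\|g_k\|>D\lambda\sqrt\beta$, where $D\ge1$ is to be chosen. Since $\|\mathcal A_k\|_2\lesssim f_k+\lambda$, (10) gives the stated bound on $t_k$ at steep indices, with a constant independent of $D$. Hence

$$
\sum_{\rm steep}t_k\lesssim\frac1{D\lambda\beta}\sum_k\eta_k\|g_k\|^2\lesssim\frac1D.
$$

Fix $D=M^{O(1)}$ so that this sum is at most $1/100$. Part (a) now follows from (10) and Lemma 6(d). The same two bounds show that a steep step lowers $F$ by an amount

$$
\gtrsim\min\{\alpha_-\|g_k\|^2/\lambda,\ \|g_k\|/\sqrt\beta\}\ge\lambda\min\{\alpha_-\beta,1\}.
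$$

Since $F_0\le M\lambda\beta$, this bounds the number of steep indices. ∎

To prove Theorem 3, apply Lemma 7 with $M=\Lambda_0^{O(1)}$ and $\alpha_-=\alpha$. By monotonicity, Proposition 2 applies at every iterate. By (2), each flat step removes a fraction $\gtrsim1/(\beta+1/\alpha)$ of $F_k-F^*$. Only $\lesssim\beta+1/\alpha$ steps are steep, and they do not increase $F$. This gives the bound on the objective, and Proposition 2 gives the bound on the distance. ∎

### E. Proof of Theorem 4

We first describe the leading invariant subspace of the matrix in (8). The following lemma is a form of the $\tan2\theta$ theorem of [3], and we include a short proof.

**Lemma 8.** *Suppose $\delta>0$, and let $\mathcal A$ have the form (8) with $\|\mathcal A\|_2\le C_0\delta$. The invariant subspace of its $K-1$ largest eigenvalues is the column space of $\begin{bmatrix}I\\B\end{bmatrix}$, where*

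$$
\|B\|_2^2\le1-\frac1{4C_0}.
$$

*For two such matrices with the same diagonal blocks, $\|B-B'\|\le C\|\mathcal A-\mathcal A'\|/\delta$ with an absolute constant $C$.*

*Proof.* By the min-max principle, $K-1$ eigenvalues are at least $-\lambda_W$, and the others are at most $-\lambda_W-\delta$. Let $y=(u,v)$ lie in the leading subspace, and put

$$
y(s)=e^{s(\mathcal A+(\lambda_W+\delta/2)I)}y\qquad(s\le0).
$$

Then $y(s)\to0$ as $s\to-\infty$, and $\|y(s)\|\ge e^{2\|\mathcal A\|_2s}\|y\|$. The off-diagonal blocks cancel in the derivative of $\|u(s)\|^2-\|v(s)\|^2$, which is therefore at least $\delta\|y(s)\|^2$. Integration gives

$$
\|u\|^2-\|v\|^2\ge\|y\|^2/(4C_0).
$$

This proves the first assertion.

The spectral projector $\Pi$ is obtained by applying a fixed $1/\delta$-Lipschitz scalar function to $\mathcal A$. It is therefore $1/\delta$-Lipschitz in the Frobenius norm. Its blocks satisfy $\Pi_{11}=(I+B^TB)^{-1}\succeq I/2$ and $B=\Pi_{21}\Pi_{11}^{-1}$, which proves the second assertion. ∎

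The next lemma is where the simplex geometry enters.

**Lemma 9.** *Under Assumption A, suppose $F(x)-F^*>N^{-p_0}\lambda\beta$. Then the sum of the $K-1$ largest eigenvalues of $\mathcal A$ at $x$ is at least*

$$
a\Big(\tfrac14N^{-p_0-1}\lambda-\frac{\|g\|\|x\|}{z}\Big).
$$

*Proof.* Put $\omega=\langle G,O\rangle-(K-1)\lambda$. Convexity gives $f(Z)-f(Z^*)\le\langle G,zO-Z\rangle$. Together with (5) and (7), this yields

$$
F-F^*\le z\omega+\tfrac12\langle g,x\rangle.
$$

Since $z\le N\beta$, it follows that

$$
\omega\ge N^{-p_0-1}\lambda-\frac{\|g\|\|x\|}{2z}. \tag{11}
$$

By Ky Fan's principle [5], the eigenvalue sum is at least $\operatorname{tr}((T^TT)^{-1}T^T\mathcal AT)$ for every $T$ with $K-1$ independent columns. Take

$$
T=\begin{bmatrix}I\\a\Phi^{-1}O^TJ\end{bmatrix},\qquad\Xi=J^TGO^TJ-\lambda I.
$$

Then $T^T\mathcal AT=a(\Xi+\Xi^T)$ and $\operatorname{tr}\Xi=\omega$. The eigenvalues of $T^TT$ lie in $[1+a^2/\theta_+,\,1+a^2/\theta_-]$. By Assumption A,

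$$
(T^TT)^{-1}=s_0I+S',\qquad s_0\in[1/2,1],\qquad\|S'\|_2\le N^{-p}.
$$

By Lemma 6(a), the nuclear norm of $\Xi$ is at most $K(\|G\|+\lambda)\le2K\sqrt n\,\omega+2N^2\lambda$. The eigenvalue sum is therefore at least

$$
2a\big(s_1\omega-2N^{2-p}\lambda\big),\qquad s_1=s_0-2K\sqrt nN^{-p}.
$$

For large $p$ we have $s_1\in[1/4,1]$ and $2N^{2-p}\le N^{-p_0-1}/8$. Now use (11). ∎

We can now bound the part of the run in which saddle points may be encountered. Its base is $M$.

**Proposition 10.** *Suppose that Assumption A holds and $M\ge\Lambda_0+\lambda/\delta$. Suppose that $F_0\le M\lambda\beta$, and that some $E\in\mathbb R^{d\times(K-1)}$ with orthonormal columns satisfies*

$$
E^T(W_0PW_0^T-V_0V_0^T)E\succeq I/M.
$$

*There is an absolute constant $p_1$ such that, if all trial steps lie in $[\alpha_-/\lambda,\alpha/\lambda]$ with $\alpha\le M^{-p_1}$, then $x_k$ is $\varepsilon$-optimal for all*

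$$
k\ge M^{O(1)}(\beta+1/\alpha_-)\big(\beta^2+\log(1/\varepsilon)\big).
$$

*Proof.* Use the flat and steep indices of Lemma 7. Fix $C_0=M^{O(1)}$ with $\|\mathcal A_k\|_2\le C_0\delta$ at all flat indices. Since $\eta_k\le\alpha/\lambda$, Lemma 7 gives

$$
t_k\lesssim\alpha\ \text{ at flat indices},\qquad\sum_{\rm steep}t_k^2\lesssim\alpha. \tag{12}
$$

In particular, all $t_k$ are at most $1/100$ when $p_1$ is large.

**Step 1: the classifier remains almost dominant.** Put $X_k=E^TW_kJ$ and $U_k=E^TV_k$. We show by induction that $X_k$ is invertible and that $A_k=X_k^{-1}U_k$ satisfies

$$
e_k:=(\|A_k\|_2^2-1)_+\le\frac1{8C_0}.
$$

The hypothesis gives $e_0=0$. For $\xi\in\mathbb R^{K-1}$, let $u=X_k^T\xi$ and $v=U_k^T\xi$, and let $u',v'$ be their values one step later. By (8), $\|(u'-u,v'-v)\|\le2t_k\|u\|$. In particular $\|u'\|\ge(1-2t_k)\|u\|$, so $X_{k+1}$ is invertible. The first-order terms containing $G_k$ cancel in the difference of squares, and hence

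$$
\|v'\|^2-\|u'\|^2\le(1-2\eta_k\lambda_H\theta_-)(\|v\|^2-\|u\|^2)-2\eta_k\delta\|u\|^2+4t_k^2\|u\|^2.
$$

It follows that

$$
e_{k+1}\le(1+5t_k)\,(e_k-2\eta_k\delta+4t_k^2)_+.
$$

At a flat index, $t_k\le C_0\eta_k\delta$. By (12) and the induction hypothesis, both $4t_k^2$ and $5t_ke_k$ are at most $\eta_k\delta$, so $e_{k+1}\le e_k$. Only steep steps can increase $e_k$. Thus

$$
e_{k+1}\le4\exp\Big(5\sum_{\rm steep}t_j\Big)\sum_{\rm steep}t_j^2\lesssim\alpha.
$$

For large $p_1$, this closes the induction.

**Step 2: the potential.** At a flat index, let $B_k$ be the matrix given by Lemma 8. At a steep index, keep $B_k=B_{k-1}$, with $B_{-1}=0$. Step 1 and Lemma 8 give $\|A_kB\|_2^2\le1-1/(8C_0)$ for every convex combination $B$ of these matrices. Therefore

$$
\|(I+A_kB)^{-1}\|_2\lesssim1. \tag{13}
$$

Define

$$
\Psi_k=\log|\det(X_k+U_kB_k)|.
$$

By (9), $\Psi_k\lesssim\beta$. By (13) and $X_0X_0^T\succeq I/M$, we have $-\Psi_0\lesssim1$.

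Suppose that $F_k-F^*>N^{-p_0}\lambda\beta$ for all $k<m$, and put $\tau=\lambda\sum_{k<m}\eta_k$. By (9) and Cauchy–Schwarz,

$$
\sum_{k<m}\|x_{k+1}-x_k\|\lesssim\sqrt{\tau\beta}. \tag{14}
$$

We split each increment of $\Psi$ into a gradient step with $B_k$ fixed, followed by the change from $B_k$ to $B_{k+1}$. We use the inequality

$$
\log|\det(I+S)|\ge\operatorname{tr}S-K\|S\|_2^2\qquad(\|S\|_2\le1/2),
$$

valid for matrices of order $K-1$.

**Step 3: the gradient steps.** At a flat index,

$$
\mathcal A_k\begin{bmatrix}I\\B_k\end{bmatrix}=\begin{bmatrix}I\\B_k\end{bmatrix}\Gamma_k,
$$

where $\|\Gamma_k\|_2\lesssim\lambda$ and $\operatorname{tr}\Gamma_k$ is the eigenvalue sum in Lemma 9. By (8),

$$
X_{k+1}+U_{k+1}B_k=(X_k+U_kB_k)(I+\eta_k\Gamma_k).
$$

The quadratic error in the log-determinant is $\lesssim\alpha\lambda\eta_k$. For large $p_1$, Lemma 9 therefore shows that the step changes the potential by at least

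$$
M^{-O(1)}\lambda\eta_k-M^{O(1)}\|x_{k+1}-x_k\|/\sqrt\beta.
$$

At a steep index, the same matrix is multiplied on the right by $I+S$, where

$$
S=\eta_k(I+A_kB_k)^{-1}[I\ \ A_k]\,\mathcal A_k\begin{bmatrix}I\\B_k\end{bmatrix}.
$$

By (13) and (12), $\|S\|_2\lesssim t_k\lesssim\sqrt\alpha$. The total loss from steep steps is thus $\lesssim\sum_{\rm steep}t_k\lesssim1$. Their contribution to $\tau$ is also $\lesssim1$, since $\lambda\eta_k\lesssim t_k$.

**Step 4: the changes of frame.** By (13), replacing $B_k$ by $B_{k+1}$ changes the potential by an amount $\lesssim\|B_{k+1}-B_k\|$ in absolute value.

For flat indices $j,k$, we have $\|G_k-G_j\|\lesssim\lambda\|Z_k-Z_j\|$. This follows from Lemma 6(b) if $\|Z_k-Z_j\|\le1$, and from $\|G_j\|+\|G_k\|\lesssim\lambda$ otherwise. Lemma 8 and (9) then give

$$
\|B_k-B_j\|\lesssim\sqrt\beta\,\|x_k-x_j\|.
$$

Sum this over consecutive flat indices and use (14). Including the first change from $B=0$, all changes of frame cost $\lesssim1+\beta\sqrt\tau$.

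**Step 5: conclusion.** Steps 3 and 4 give

$$
\Psi_m-\Psi_0\ge M^{-O(1)}\tau-M^{O(1)}(1+\beta\sqrt\tau).
$$

The left side is $\lesssim\beta$, so $\tau\lesssim\beta^2$. By Lemma 7, $m\lesssim(\beta+1/\alpha_-)\beta^2$. After this many iterations, the hypothesis of Theorem 3 holds, and that theorem completes the proof. ∎

**The initial phase.** It remains to show that the run in Theorem 4 reaches the hypotheses of Proposition 10. The base is now $\Lambda$.

Put $Q_k=W_kPW_k^T-V_kV_k^T$, and let the columns of $E$ be $K-1$ leading orthonormal eigenvectors of $Q_0$. By (5) and $\lambda_H\Theta\succeq\lambda_WI$,

$$
Q_{k+1}\succeq(1-2\eta_k\lambda_W)Q_k-\|x_{k+1}-x_k\|^2I. \tag{15}
$$

For a large absolute constant $q$, chosen before $p$, define

$$
\ell=\Lambda^q(1+\beta/\sigma),\qquad\rho=\|x_0\|+\ell,\qquad\bar F=\Lambda^q\lambda\rho^2.
$$

Let $k_1$ be the first index with $F_k\le\bar F$. We claim that, for all $k\le k_1$,

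$$
\|x_k\|\le\rho,\qquad E^TQ_kE\succeq\tfrac14\sigma^2I. \tag{16}
$$

This is clear for $k=0$. Suppose it holds up to some $k<k_1$. For large $q$, the regularizer is at most $\bar F/2$, so $f_k\ge F_k/2$. By (5) and Lemma 6(a),

$$
\|g_k\|\ge\sqrt{\theta_-}\Big(\frac{\sigma\min\{f_k,1\}}{4N}-\lambda_H\sqrt{\theta_+}\,\rho\Big).
$$

The second term is at most half the first. If $f_k\le1$, this follows from $f_k\ge\bar F/2$ for large $q$. If $f_k>1$, it follows from $\rho/\sigma\le\Lambda^{q+O(1)}\beta$ and $\lambda\beta\le\sqrt\lambda\le\Lambda^{-p/2}$. Hence, with a constant independent of $q$,

$$
\|g_k\|\gtrsim\sigma\min\{F_k,1\}. \tag{17}
$$

Also $F_0\le2f_0\le2\log K+4\|Z_0\|\lesssim\sigma$. Using (2), (17) and $F^*\ge\lambda$, we get

$$
\sum_{j\le k}\|x_{j+1}-x_j\|\lesssim\frac1\sigma\int_\lambda^{F_0}\frac{ds}{\min\{s,1\}}\lesssim1+\frac\beta\sigma,
$$

$$
\lambda_W\sum_{j\le k}\eta_j\lesssim\frac\lambda{\sigma^2}\sum_{j\le k}\frac{F_j-F_{j+1}}{\min\{F_j,1\}^2}\le\frac\lambda{\sigma^2}\Big(F_0+\frac2{\bar F}\Big)\lesssim\lambda+\Lambda^{-q}.
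$$

For large $q$ and $p$, the first sum is at most $\ell$ and the second is at most $1/4$. In particular, $\|x_{k+1}\|\le\rho$. By (15), the induction closes once we show that

$$
\sum_{j\le k}\|x_{j+1}-x_j\|^2\le\sigma^2/4.
$$

In case (i), this sum is at most $\ell^2$, and $\ell/\sigma\le2\Lambda^qM^{-1/2}\le1/2$. In case (ii), (2) and $\eta_j\le\alpha/F_j$ bound it by $(\alpha/c)\log(F_0/\lambda)$, which is at most $\sigma^2/4$ for large $p$. This proves (16).

We next bound $k_1$. In both cases $\bar\eta_k\ge\alpha/F_k$. Lemma 6(d) and (17) therefore give, for $k<k_1$,

$$
(F_k-F_{k+1})\Big(F_0+\frac1{F_k}\Big)\gtrsim\frac{\sigma^2}{\rho^2+1/\alpha}.
$$

The left sides sum to at most $F_0^2+\log(F_0/\lambda)\lesssim\sigma^2+\beta$. Hence

$$
k_1\lesssim(\rho^2+1/\alpha)(1+\beta/\sigma^2).
$$

In both cases, $\Lambda\le M$, $\rho^2\le M^{O(1)}\beta$, and $\beta/\sigma^2\le M^{O(1)}$. Thus $k_1\le M^{O(1)}(\beta+1/\alpha)$, and $x_{k_1}$ satisfies the hypotheses of Proposition 10 with some $M'=M^{O(1)}$ in place of $M$. For large $p$, we have $\alpha\le(M')^{-p_1}$.

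In case (i), apply Proposition 10 with $\alpha_-=\alpha$. In case (ii), the later trial steps lie in $[\alpha/(M'\lambda\beta),\alpha/\lambda]$, so apply it with $\alpha_-=\alpha/(M'\beta)$ and use $\beta\le M$. This proves both parts of Theorem 4. ∎
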